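\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ball}{\mathcal{B}}

\begin{document}

\title{Reach-Avoid Control of Connected Multi-Agent Systems in Confined Workspaces with Constant Clearance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic task for a team of agents is to reach a target without collisions while its communication graph stays connected. Optimization-based controllers guarantee arrival by assuming that their constraints remain feasible, which leaves open when the task can be done at all in a confined workspace. This paper gives a geometric condition for single-integrator agents in two or three dimensions, with safe distance $d_0$ and any communication range $d_c>d_0$. We prove that any labeled, collision-free, connected configuration can be moved to any other within distance $Cd_0$ of any compact connected set that contains a communication spanning tree of each. The constant $C$ is large but absolute. It does not depend on the team size, the density, the workspace, or $d_c/d_0$. When the agents are interchangeable, the start and goal positions are separated, and the constraints hold with a fixed margin, we give a distributed hybrid controller that needs clearance $8d_0$. It uses a known route and a common clock, and its working memory is independent of the team size. Finally, we show that, without obstacles, a continuous closed loop can bring all admissible configurations of $N$ agents into an ellipsoid, uniformly on compact sets, if its shortest axis exceeds $(N-1)d_0$, and cannot if that axis is shorter.
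\end{abstract}

\section{Introduction}
Teams of mobile agents often have to move through buildings, tunnels, and cluttered terrain. The agents must keep a safe distance $d_0$ from each other and avoid obstacles. They must also remain connected through links of range $d_c$. These requirements oppose each other. An agent in a crowd can move only if its neighbors make room, and making room stretches the links that hold the team together.

A standard approach encodes the requirements by control barrier functions (CBFs) and the objective by a control Lyapunov function (CLF) \cite{ames,wang,capelli,mestres}. Cheng et al.\ \cite{cheng} recently developed a distributed controller of this type for state-dependent communication graphs. Their convergence theorem assumes that the CLF--CBF program is feasible at every state and that the solution maps are locally Lipschitz. These assumptions presuppose that the task is solvable, and that it is solvable by a continuous closed loop. Neither is evident. The problem is posed for any $0<d_0<d_c$, so the team may be a tight packing in which every link is essential, and the workspace may leave no room to spread it out.

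In this paper, we show that a layer of free space of constant thickness is all the room that a team needs. Two constructions give this result. The first converts a motion in which a few agents pass through the others into a collision-free connected motion, displacing every agent by a bounded distance. It relies on links being created and removed. The second converts one packing into another in place, by sweeping a plane across them. Our contributions, all for single-integrator agents in two or three dimensions, are the following.
\begin{itemize}
\item We prove that any two collision-free connected configurations can be joined within distance $Cd_0$ of any compact connected set containing a spanning tree of each (Theorem~\ref{thm:main}). Thus the team can reach its goal whenever both trees lie in one component of the free space of a single ball of radius $Cd_0$.
\item For interchangeable agents with separated start and goal positions and a fixed margin, we construct a distributed controller that needs clearance $8d_0$ and bounded working memory. The total distance traveled has the optimal worst-case order (Theorem~\ref{thm:dist}).
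\item For obstacle-free space and ellipsoidal targets, we find the threshold width at which one continuous closed loop can solve the task uniformly. Below the threshold, we give a lower bound on the number of continuous laws needed (Theorem~\ref{thm:cont}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} gives the model and background. Section~\ref{sec:problem} states the problem and the main theorem, which is proved in Section~\ref{sec:central}. Section~\ref{sec:dist} presents the distributed algorithm. Section~\ref{sec:cont} treats continuous feedback, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}
Connectivity can be maintained under changing links by agreement on link deletions \cite{zavlanos}, rearrangement of spanning trees \cite{schuresko}, spectral CBFs \cite{capelli,cheng}, or local contracts \cite{geurts}. Deadlock resolution for connected teams is studied in \cite{garg}. To our knowledge, these works do not give a geometric condition under which a crowded team of arbitrary size can reach its target among obstacles.

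Without a connectivity requirement, motion planning for disks among polygonal obstacles is PSPACE-hard \cite{abrahamsen}, and separation assumptions make it tractable \cite{solovey}. The closest result is that of Farhana, Filtser, and Goldshtein \cite{farhana}. They show that labeled disks in the plane, even touching ones, can reach individually reachable goals if the starts and goals have one extra radius of clearance. Their clearance is much smaller than ours. Their method pushes disks aside to open a path, which can disconnect the team. With a connectivity requirement, complete algorithms are known on graphs \cite{suzuki}, and in-place reconfiguration is known for sliding cubes \cite{abel}. We borrow from this literature the idea of relocating one non-cut agent at a time. In those models, all configurations lie on a common graph or lattice. Two packings in continuous space have no such common structure.

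Our first construction uses an idea of Kenyon and Winkler \cite{kenyon}, who sample connected packings by growing a new disk and changing the spanning tree when a cycle forms. We carry out such a growth along a whole path of configurations, with a displacement bound independent of the team size. Our second construction uses Tim\'ar's argument for connectivity of lattice boundaries \cite{timar}.

Topological obstructions to CBFs are studied in \cite{desa}, and the count of continuous planning rules is due to Farber \cite{farber}. Our lower bound adapts the use of collinear configurations in \cite{bbk} to connected teams. The matching controller rests on the circle covering argument of Goodman and Goodman \cite{goodman}.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\ball(o,R)$ for an open ball, and $d_K(x)$ for the distance from $x$ to a set $K$. The \emph{height} of a point is its last coordinate, and $e$ is the upward unit vector. For a finite set $A$, we write $|A|$ for its cardinality and $A_{>t}$ for its points of height greater than $t$, and similarly for other inequalities.

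A configuration $\x=(x_i)$ assigns a point of $\mathbb{R}^l$ to each agent in a finite set. We measure configurations by $|\x|=\max_i\|x_i\|$. We set $d_{ij}(\x)=\|x_i-x_j\|$ and $n_{ij}=(x_i-x_j)/d_{ij}(\x)$. A configuration is \emph{connected at range $d$} if the pairs with $d_{ij}<d$ form a connected graph. The bottleneck distance $\beta_{ij}(\x)$ is the minimum, over sequences of agents from $i$ to $j$, of the longest step.

\subsection{System Model}
We consider $N\geq2$ agents with positions $p_i\in\mathbb{R}^l$, $l\in\{2,3\}$, and dynamics
\begin{equation}
\label{eq:dyn}
\dot p_i=u_i,\qquad \|u_i\|_\infty\leq c.
\end{equation}
Agents $i$ and $j$ share a link when $d_{ij}(\p)<d_c$. The obstacle set $\mathcal O\subset\mathbb{R}^l$ is arbitrary, and may include the exterior of a bounded workspace. For $a>0$, we define
\[
\mathcal W_a=\{x\in\mathbb{R}^l: d_{\mathcal O}(x)>a\,d_0\}.
\]
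System \eqref{eq:dyn} can follow any polygonal path of configurations.

\subsection{Background on Minimum Spanning Trees}
A minimum spanning tree (MST) of $\x$ is a spanning tree on the agents with least total length. We use four standard facts.
\begin{enumerate}
\item[T1)] For every $\rho$, the edges of an MST shorter than $\rho$ have the same components as the graph of all pairs shorter than $\rho$. Hence $\beta_{ij}$ is the length of the longest edge on the tree path from $i$ to $j$.
\item[T2)] Any two MSTs are joined by a sequence of MSTs in which each step exchanges two edges of equal length.
\item[T3)] If $ij$ is an edge of an MST, no agent is closer than $d_{ij}$ to both $i$ and $j$.
\item[T4)] Every MST of a configuration sufficiently close to $\x$ is an MST of $\x$.
\end{enumerate}

\subsection{Background on Degree Theory}
We use the homotopy invariance of the Brouwer degree in the following form \cite{lloyd}. Let $V\subset[0,1]\times\mathbb{R}^n$ be bounded and relatively open. Let $G:\overline V\to\mathbb{R}^n$ be continuous with no zero in $\overline V\setminus V$. If $G(0,\cdot)$ has exactly one zero and is a local diffeomorphism there, then $G(1,\cdot)$ has a zero.

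\section{Problem Formulation}
\label{sec:problem}
Let $0<d_0<d_c$. A configuration is \emph{collision-free} if $d_{ij}\geq d_0$ for all $i\neq j$, and \emph{connected} if it is connected at range $d_c$. It is \emph{admissible} if it has both properties and no agent lies in $\mathcal O$. We study the problem of \cite{cheng} for the dynamics \eqref{eq:dyn}.

\begin{problem}
\label{prob}
Given an admissible $\p(0)$ and a target $\Omega\subset\mathbb{R}^l$, find inputs and a time $T$ such that $\p(t)$ is admissible for all $t\geq0$ and lies in $\Omega^N$ for all $t\geq T$.
\end{problem}

A \emph{skeleton} of a connected configuration is a spanning tree of its communication graph, drawn with straight segments. The following theorem is our main result.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $l\in\{2,3\}$, $N\geq2$, and $0<d_0<d_c$. Let $\p^0$ and $\p^*$ be collision-free connected configurations, and let $K\subset\mathbb{R}^l$ be a compact connected set containing a skeleton of each. Then there is a polygonal path of collision-free connected configurations from $\p^0$ to $\p^*$ on which every agent stays within $Cd_0$ of $K$.
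\end{theorem}

Taking $K$ to be two skeletons and a curve between them gives a condition for Problem~\ref{prob}.

\begin{corollary}
\label{cor:main}
Suppose that $\p(0)$ and some admissible $\p^*\in\Omega^N$ have skeletons in the same component of $\mathcal W_C$. Then Problem~\ref{prob} has a solution that takes each agent $i$ to $p_i^*$.
\end{corollary}

The start and goal may overlap, and each may fill a bounded component of $\mathcal W_C$ as densely as possible. In particular, the agents can be permuted arbitrarily within $Cd_0$ of their own skeleton.

The order $d_0$ in Theorem~\ref{thm:main} is optimal. When two agents exchange places, their difference is at some time perpendicular to the segment that originally joined them, so $C\geq1/2$. Some condition on the links is also needed in Corollary~\ref{cor:main}, since agents linked through a wall may be in different rooms.

\section{Centralized Construction}
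\label{sec:central}
\subsection{Making Room for a Few Agents}
We first allow a few agents, called \emph{ghosts}, to violate the safe distance. Ghosts still carry links.

\begin{definition}
Fix $0<m<b$. A configuration is \emph{solid} if $d_{ij}>m$ for every pair containing a ghost. For $\lambda\geq1$, we call $\y$ a \emph{$\lambda$-distortion} of $\x$ if
\begin{align*}
d_{ij}(\y)&\geq\lambda^{-1}\min\{d_{ij}(\x),m\}&&\text{for non-ghosts }i,j,\\
\beta_{ij}(\y)&\leq\lambda\max\{\beta_{ij}(\x),b\}&&\text{for all }i,j.
\end{align*}
\end{definition}

Distortion factors multiply under composition. The next lemma is proved in Appendices~\ref{app:velocity} and~\ref{app:lift}. Its bounds do not involve the number of agents.

\begin{lemma}
\label{lem:lift}
Suppose there are $k\geq1$ ghosts, $1<\lambda\leq2$, and $R\geq10km/\ln\lambda$. Let $\Gamma$ be a path of configurations with distinct positions, on which the ghosts stay in $\ball(o,R/2)$ and the agents of a set $\mathcal F$ rest outside $\ball(o,2R)$.
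\begin{enumerate}
\item If the endpoints of $\Gamma$ are solid, they are joined by a path of solid configurations. Each point $\y$ of this path is a $\lambda$-distortion of some $\x\in\Gamma$ with $|\y-\x|\leq5km$.
\item If $k=1$, each $\x\in\Gamma$ is joined to a solid configuration by a path of $\lambda$-distortions $\y$ of $\x$ with distinct positions and $|\y-\x|\leq m$. This path is given by an explicit recursion.
\end{enumerate}
In both cases the agents of $\mathcal F$ remain at rest.
\end{lemma}

For Theorem~\ref{thm:main}, the following consequence suffices.

\begin{lemma}
\label{lem:ghost}
Let $d>d_0$. Consider a path with $k\geq1$ ghosts that is connected at range $d$, and on which non-ghosts are more than $d_0$ apart. Suppose that all agents are more than $d_0$ apart at its endpoints. Then the endpoints are joined by a path that is connected at range $d$, keeps all agents more than $d_0$ apart, and stays within $6kd_0$ of the given path.
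\end{lemma}
\begin{proof}
The hypotheses are open conditions, and coincidences have codimension $l\geq2$. Hence a small perturbation makes the positions distinct. By compactness, there are $m\in(d_0,1.1d_0)$ and $b\in(m,d)$ such that the endpoints are solid, non-ghosts stay at least $m$ apart, and all $\beta_{ij}\leq b$. Choose $\lambda\in(1,2]$ with $m/\lambda>d_0$ and $\lambda b<d$. Apply Lemma~\ref{lem:lift} with $\mathcal F=\emptyset$ and large $R$.
\end{proof}

\subsection{Moving the Team on a Set of Sites}
Let $d_*=\min\{d_c,3d_0\}$. A \emph{site set} is a finite set whose points are more than $d_0$ apart and which is connected at range $d_*$. We view it as a graph whose edges are the pairs at distance less than $d_*$. A \emph{placement} on a graph assigns the $N$ agents to distinct vertices that induce a connected subgraph.

We write $S\sim_a S'$ if $S'$ is obtained from $S$ by finitely many operations of two kinds: passing to a subset or superset, and moving the points continuously. Every set that occurs must be a site set, have at least $N$ points, and lie within distance $a$ of $K$.

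\begin{lemma}
\label{lem:place}
1) Consider a connected graph drawn with vertices more than $d_0$ apart and with straight edges shorter than $d_c$. Any two placements on it are joined by a connected motion that keeps the agents more than $d_0$ apart and within $13d_0$ of the drawing.

2) If $S\sim_aS'$, any placement on $S$ is joined to any placement on $S'$ by a connected motion that keeps the agents more than $d_0$ apart and within $a+15d_0$ of $K$.
\end{lemma}
\begin{proof}
1) Let $P\neq P'$ be the current and desired sets of occupied vertices. If they are disjoint, let $U$ consist of a vertex of $P$ nearest to $P'$ in the graph, and let $s$ be the next vertex on a shortest path. Otherwise, let $U$ be a largest component of $P\cap P'$, and let $s\in P'\setminus P$ be adjacent to $U$. Extend a spanning tree of $U$ to one of $P$. This tree has a leaf outside $U$. Move the agent at that leaf to $s$, as a ghost, along edges through occupied vertices. Each such step brings $P$ nearer to $P'$ or enlarges $U$, so we eventually reach $P=P'$.

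To correct the labels, fix a leaf of a spanning tree of $P'$. Its agent travels along the tree to a point very near any chosen agent. The two make a half-turn about their midpoint, and the chosen agent travels back to the leaf. This uses two ghosts, and these exchanges generate all permutations. Apply Lemma~\ref{lem:ghost} with $d=d_c$ to each step and each exchange.

2) A placement on a site set is also a placement on any larger one. A continuous motion of a site set splits, by compactness, into finitely many intervals on each of which one spanning tree persists. On each interval, the team rides on a subtree with $N$ vertices. Part 1 joins the successive placements.
\end{proof}

Sites need not be occupied. We may therefore add auxiliary sites freely, without needing spare agents.

\subsection{Converting One Site Set into Another}
\begin{lemma}
\label{lem:sweep}
Let $r\geq3d_0$, and let $A,B$ be site sets at Hausdorff distance at most $r$ from $K$. Let $[z_-,z_+]$ be the range of heights in $K$, and put $J=[z_--3r,z_++3r]$.
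\begin{enumerate}
\item For each $t\in J$, some site set at Hausdorff distance at most $7r$ from $K$ contains disjoint copies of $A_{>t-r}$ and $B_{<t+r}$, with each point displaced by at most $4r$.
\item If $|A_{>t-r}|+|B_{<t+r}|\geq N$ for all $t\in J$, then $A\sim_aB$, where $a/d_0$ depends only on $r/d_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $h$ with $d_0<h<\min\{d_*,1.1d_0\}$ and no larger than any distance within $A$ or within $B$. A \emph{cut at $t$} is a pair $(A',B')$ with
\[
A_{>t-r}\subseteq A'\subseteq A_{\geq t-r},\qquad B_{<t+r}\subseteq B'\subseteq B_{\leq t+r}.
\]
Let $\Lambda_t=h\mathbb{Z}^l+te$, and call its layer at height $t$ the \emph{plate}. We place $A'$ on top of the plate and $B'$ under it.

\emph{Step 1: attaching the points to the plate.} Call the components of $A'$ \emph{pieces}. Each piece has a point of height at most $t+4r$. Indeed, if $A'\neq A$, the piece has an edge to a point of height at most $t-r$. If $A'=A$, it has a point of height at most $z_-+r$.

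Shift each piece $P$ vertically by $\xi_P$, subject to two kinds of constraints. First, two points of $A'$ at horizontal distance $s<h$ keep their vertical order and a height difference of at least $\sqrt{h^2-s^2}$. Second, a point of $A'$ lies at least $\sqrt{h^2-s^2}$ above each plate point at horizontal distance $s<h$. The constraints have the forms $\xi_P-\xi_{P'}\geq\text{const}$ and $\xi_P\geq\text{const}$, so the feasible set is closed under coordinatewise minima.

The uniform shift $2r$ is feasible. Since $l\leq3$, every point is within horizontal distance $h/\sqrt2$ of a plate point. Hence feasible heights are at least $t+h/\sqrt2$, and feasible shifts are at least $-4r$. There is therefore a least feasible vector $\xi$, with entries in $[-4r,2r]$.

Direct each tight constraint from the upper point to the lower one. Every piece then has a directed chain of tight constraints leading to the plate, since otherwise all pieces without such a chain could be lowered slightly. A tight constraint is a pair at distance $h<d_*$.

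Treat $B'$ symmetrically below the plate. All shifted points are at least $h$ apart and lie within $5r$ of $K$.

\emph{Step 2: connecting the plate near $K$.} The part of the plate near $K$ may be disconnected, so we add a shell of lattice points. Let $F$ consist of the plate and the points of $\Lambda_t$ with $d_K\geq6r$. Let $G$ consist of the points of $\Lambda_t$ with $d_K\leq7r$. The set $G$ is connected in the lattice graph. This is because $K$ is connected, the lattice points of each closed ball of radius $7r$ are connected, and balls with nearby centers share a lattice point. Since $\sqrt2h<r$, each lattice square lies in $F$ or in $G$.

Take two plate points in $G$, and join them by paths $\pi_F$ in $F$ and $\pi_G$ in $G$. Modulo two, $\pi_F+\pi_G$ is a sum of lattice squares. Following \cite{timar}, add to $\pi_F$ those squares that lie in $F$. The resulting edge set lies in $F$. It equals $\pi_G$ plus the other squares, so it also lies in $G$. Its only odd vertices are the two given points, and hence it connects them.

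Thus one component $\Sigma_t$ of $F\cap G$ contains all plate points of $G$. Such points exist because $t\in J$. Let $S(t,A',B')$ consist of $\Sigma_t$ and the shifted points. The plate points that touch a piece belong to $\Sigma_t$, and the points of $\Sigma_t$ off the plate are at least $r$ from every piece. Hence $S(t,A',B')$ is a site set within $7r$ of $K$.

A point of $K$ of height greater than $t$ is within $r$ of $A_{>t-r}$, and any other point of $K$ is within $r$ of $B_{\leq t+r}$. The cut $(A_{>t-r},B_{\leq t+r})$ therefore proves part 1.

\emph{Step 3: changing the cut.} Assume the hypothesis of part 2, so that every $S(t,A',B')$ has at least $N$ points. We show that all cuts at a fixed $t$ give equivalent sets. By symmetry, it suffices to delete from $A'$ one point of height $t-r$. Let $S$ and $S'$ be the site sets before and after the deletion, and let $q\in S$ be the shifted position of that point. The height of $q$ lies in $[t,t+r]$, so $\Sigma_t$ meets $\ball(q,2r)$.

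The new pieces inherit feasible shifts $\xi$. Let $\xi'\leq\xi$ be their least feasible vector, and move them along
\[
\xi(s)=\max\{\xi-s\mathbf 1,\xi'\},\qquad 0\leq s\leq6r.
\]
This vector is feasible, since difference constraints are preserved by maxima and $\xi(s)\geq\xi'$.

Suppose that $\xi_P(s)=\xi_P'$ and that a constraint from $P$ to $P'$ is tight for $\xi'$. Feasibility forces $\xi_{P'}(s)=\xi'_{P'}$. Thus the whole chain from $P$ to the plate is tight at time $s$. If instead $\xi_P(s)=\xi_P-s$, the same argument preserves the old chain from $P$, up to its first visit to the old piece containing $q$. It follows that every piece is joined to the plate or to a piece that had an edge to $q$ in $S$. Consequently, every component of the moving set meets $\ball(q,7r)$ at all times.

Take the grid of spacing $d_0/2$ centered at $q$, and let $k$ be the number of its points in $\ball(q,8r)$. Add $k$ sites to $S$, stacked with spacing $h$ on its highest point. Declare these sites and $q$ to be ghosts, and perform the following motion.
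\begin{itemize}
\item Collapse the stack, carry it along edges to $q$, and expand it into the grid.
\item Move the pieces along $\xi(s)$. The grid joins all components during this motion.
\item Contract all ghosts to a point of $\Sigma_t\cap\ball(q,2r)$, carry them to the highest point of $S'$, and stack them there.
\end{itemize}
This path is connected at range $d_*$. Lemma~\ref{lem:ghost}, applied to the sites, turns it into a motion through site sets. Deleting the final stack gives $S\sim_aS'$, with $a/d_0$ depending only on $r/d_0$.

\emph{Step 4: changing $t$.} For $t'$ sufficiently near $t$, every cut $(A',B')$ at $t'$ is a cut at $t$. Its shifts at the two heights differ by $t-t'$. The sets $F$ and $G$ are defined by closed conditions and $G$ is bounded, so $\Sigma_{t'}+(t-t')e\subseteq\Sigma_t$. Hence a translate of $S(t',A',B')$ is a subset of $S(t,A',B')$.

The equivalence class is thus locally constant on $J$, and therefore constant. At the lower end of $J$, the cut is $(A,\emptyset)$ and the site set contains a translate of $A$. At the upper end, the cut is $(\emptyset,B)$ and it contains a translate of $B$. This proves part 2.
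\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Dilate $\p^0$, $\p^*$, and $K$ by a common factor slightly above one, preserving all links. We may then assume that the agents in each configuration are at least $h$ apart, where $d_0<h<\min\{d_c,1.1d_0\}$.

Start with the positions of $\p^0$. While some point of $K$ is farther than $h$ from the current set, add a point of $K$ at distance exactly $h$ from it. Such a point exists because $K$ is connected. The final set $A$ is connected at range $d_c$. Its closed $h$-balls cover $K$, so it is also connected at range $3d_0$. Thus $A$ is a site set. Construct $B$ from $\p^*$ in the same way.

A direct sweep from $A$ to $B$ could leave fewer than $N$ sites, so we pass through an intermediate set. Put $r=3d_0$, and let $t_0\in J$ maximize
\[
f(t)=|A_{\leq t}|+|B_{>t}|
\]
over all real $t$. Apply Lemma~\ref{lem:sweep}(1) at $t_0$ with $A$ and $B$ exchanged. We obtain a site set $M$ containing copies of $A_{\leq t_0}$ and $B_{>t_0}$, displaced by at most $4r$. Put $r'=7r$ and $H=A_{\leq t_0}\cup B_{>t_0}$. For every $t$,
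\begin{align*}
|A_{>t-r'}|+|M_{<t+r'}|&\geq|A_{>t}|+|H_{\leq t}|\geq|A|,\\
|M_{>t-r'}|+|B_{<t+r'}|&\geq|H_{>t}|+|B_{\leq t}|\geq|B|.
\end{align*}
In the first line, the middle expression equals $|A|$ for $t\leq t_0$, and $|A|+f(t_0)-f(t)$ otherwise. In the second, it equals $|B|$ for $t\geq t_0$, and $|B|+f(t_0)-f(t)$ otherwise. Since $|A|,|B|\geq N$, Lemma~\ref{lem:sweep}(2) gives $A\sim_aM\sim_aB$, with $a/d_0$ an absolute constant.

Add the edges of the skeleton of $\p^0$ to the graph of $A$. By Lemma~\ref{lem:place}(1), the team can move from $\p^0$ to a placement on the site set $A$ within $15d_0$ of $K$. The same holds for $\p^*$ and $B$. Lemma~\ref{lem:place}(2) joins the two placements. The separation and link constraints hold strictly on the resulting path, so we may approximate it by a polygonal one. \hfill$\blacksquare$

\section{Distributed Algorithm}
\label{sec:dist}
The construction above uses global information and a large constant $C$. Problem~\ref{prob} does not distinguish the agents, and the team typically starts away from its goal. In this case, we can reduce the clearance and make each maneuver local.

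\begin{assumption}
\label{as:geom}
Let $0<\epsilon\leq1/20$ and $h=(1+\epsilon)d_0$. The $2N$ positions of $\p(0)$ and a goal $\p^*\in\Omega^N$ are pairwise at least $h$ apart. Each of the two configurations has a skeleton in $\mathcal W_8$ with edges of length at most $d_c/(1+\epsilon)$. A polygonal curve $\sigma\subset\mathcal W_8$ of length $D$ joins a start position to a goal position.
\end{assumption}

\begin{assumption}
\label{as:info}
Each agent has an identifier, knows its own position, and computes with real numbers. The agents share a clock and exchange messages with their neighbors in synchronous rounds. They have read-only access to $\mathcal O$, $\sigma$, the parameters, and $\p^*$ with its skeleton.
\end{assumption}

\emph{The tree of sites.} Let $X$ and $Y$ be the sets of start and goal positions, and put $S_0=X$. While $S_k$ is at least $2h$ from $Y$, let $c_{k+1}$ be the last point of $\sigma$ within distance $h$ of $S_k$, and put $S_{k+1}=S_k\cup\{c_{k+1}\}$. Then $c_1$ is at distance $h$ from $X$. After $c_k$, the curve stays farther than $h$ from $S_{k-1}$, so $\|c_{k+1}-c_k\|=h$.

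The process ends with $k\leq D/h$ and with the distance from $S_k$ to $Y$ in $[h,2h)$. If $k\geq1$, this distance is attained at $c_k$. Translate $Y$ toward the nearest point of $S_k$ until the distance equals $h$, and call the result $Y'$. The two skeletons and the path through $c_1,\dots,c_k$ form a tree $\mathcal T$. Its sites are at least $h$ apart. Its edges have length at most $d_c/(1+\epsilon)$ and lie within $h$ of $\mathcal W_8$.

Root each skeleton where it meets the path. List the sites as $s_1,\dots,s_{2N+k}$: first $X$ by decreasing depth, then the $c_j$, and then $Y'$ by increasing depth. For $j\leq N+k$, the sites $s_{j+1},\dots,s_{j+N-1}$ form a subtree adjacent to both $s_j$ and $s_{j+N}$. The $j$th \emph{transfer} moves the agent $w$ at $s_j$ through this subtree to $s_{j+N}$.

\emph{Local maneuvers.} Set
\[
\lambda=(1+\epsilon)^{1/4},\quad m=\lambda^3d_0,\quad b=\frac{d_c}{\lambda^3},\quad L=\frac{10d_c}{\ln\lambda}.
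\]
Then $m<b$ and $L>800d_c$. The \emph{stops} of the transfer are $s_j$, the points $s+(d_0/10)e$ for the intermediate sites $s$ on its tree path, and $s_{j+N}$.

For a stop $q$, place $w$ at $q$ as a ghost and the other agents at their sites. If this configuration is solid, call it $I(q)$. Otherwise, obtain $I(q)$ by applying Lemma~\ref{lem:lift}(2) to the agents in $\ball(q,3L)$, with $o=q$, $R=L$, and all agents outside $\ball(q,2L)$ at rest. The following lemma is proved in Appendix~\ref{app:hop}.

\begin{lemma}
\label{lem:hop}
Let $q,q'$ be consecutive stops. Let $Q$ consist of $w$ and the agents with sites in $\ball(q,5L)$. There is a polygonal motion from $I(q)$ to $I(q')$, with the agents outside $\ball(q,4L)$ at rest, on which the following hold.
\begin{enumerate}
\item The agents of $Q$ are more than $d_0$ apart.
\item Agents of $Q\setminus\{w\}$ with sites at most $b$ apart are joined by links within $Q$, and $w$ has a link.
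\item Agent $w$ is within $6.3d_0$ of the segment $qq'$, and every other agent is within $6.3d_0$ of its site.
\end{enumerate}
The motion is computed from $q$, $q'$, and the sites of $Q$. The size of this computation, the number of segments, and the length divided by $d_0$ are bounded in terms of $\epsilon$ and $d_c/d_0$.
\end{lemma}

\emph{The controller.} The agents communicate while at rest. They relay requests from neighbor to neighbor by flooding, and combine the replies along the flooding tree.
\begin{enumerate}
\item They find $c_1$ (if needed), the roots, and the translation by taking maxima and minima over the team. They build a skeleton of $X$ by flooding from its root along links that satisfy Assumption~\ref{as:geom}.
\item They select the agent at $s_j$. The agent at the site adjacent to $s_{j+N}$ sends a message along the occupied part of $\mathcal T$. Each recipient records the next site toward $s_{j+N}$.
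\item At each stop, $w$ collects the sites and records of $Q$, computes the motion in Lemma~\ref{lem:hop}, and broadcasts it with a start time. The agents of $Q$ then execute it.
\item They repeat steps 2 and 3 for $j=1,\dots,N+k$. The team then translates from $Y'$ to $Y$ and stops.
\end{enumerate}

\begin{theorem}
\label{thm:dist}
Under Assumptions~\ref{as:geom} and~\ref{as:info}, this controller solves Problem~\ref{prob} and ends at a relabeling of $\p^*$. There is a constant $C_1$, depending only on $\epsilon$ and $d_c/d_0$, such that:
\begin{enumerate}
\item each agent's working memory and each message hold at most $C_1$ numbers;
\item before the final translation, at most $C_1$ agents move at once;
\item the total distance traveled is at most $C_1N(Nd_0+D)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider one maneuver. Agents outside $Q$ remain farther than $L-7d_0$ from all moving agents, so Lemma~\ref{lem:hop}(1) gives collision avoidance. Each edge of the occupied subtree has both ends in $Q$ or both ends at rest, so Lemma~\ref{lem:hop}(2) gives connectivity. Every agent stays within $h+0.1d_0+6.3d_0<8d_0$ of $\mathcal W_8$, and hence avoids $\mathcal O$. At the first and last stops, the configuration $I(q)$ has every agent at a site, so the transfers can be concatenated. The final translation is rigid and shorter than $h$.

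The number of neighbors of an agent and the size of $Q$ are bounded by packing. An agent stores only its site, its index or depth, its tree pointers, and the data of one maneuver. The sites $c_j$ and $Y'$ can be recomputed from the read-only data, $c_1$, and the translation. This proves statements 1 and 2. There are $N+k$ transfers, each with at most $N$ maneuvers, which proves statement 3.
\end{proof}

The order in statement 3 is optimal in the worst case. Let $\Omega$ lie in a half-space, with a goal position on the bounding hyperplane. Place the agents on the outward normal through that position, at distances $D,D+h,\dots,D+(N-1)h$. Every solution then has total length at least $ND+N(N-1)h/2$.

\section{Limits of Continuous Feedback}
\label{sec:cont}
The controller of Section~\ref{sec:dist} makes discrete choices. We now show that discontinuities cannot be avoided for small targets, even without obstacles.

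\begin{definition}
A controller is \emph{regular} on a set $U$ of admissible initial configurations if it solves Problem~\ref{prob} from each $\x\in U$, its trajectories $\p(t;\x)$ are continuous in $(t,\x)$, and each compact subset of $U$ has a common arrival time $T$.
\end{definition}

The controller may be centralized, time-varying, or dynamic.

\begin{theorem}
\label{thm:cont}
Let $\mathcal O=\emptyset$, and let $\Omega$ be an ellipsoid whose shortest axis has full length $W$. Put $\nu=\lfloor W/d_0\rfloor+1$.
\begin{enumerate}
\item If $k$ relatively open sets cover the admissible configurations and each has a regular controller, then $k\geq\lceil N/\nu\rceil$. In particular, if $W<(N-1)d_0$, no controller is regular on all admissible configurations.
\item If $W>(N-1)d_0$, some centralized, locally Lipschitz state feedback is regular on all admissible configurations.
\end{enumerate}
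\end{theorem}
\begin{proof}
1) Suppose that $k\nu\leq N-1$. Let $U_1,\dots,U_k$ be the cover, with trajectories $\p^a(t;\x)$. Assign to each $j\in\{2,\dots,N\}$ an index $a(j)$ so that each $a$ receives at least $\nu$ consecutive values of $j$. Fix $x_1=0$, and put $h=(d_0+d_c)/2$ and $\Phi_j(\x)=\min_{i<j}d_{ij}(\x)$. The set
\[
U=\{\x:|\Phi_j(\x)-h|<(d_c-d_0)/4\ \text{for all }j\geq2\}
\]
is open in $\mathbb{R}^{l(N-1)}$, and its closure is compact and admissible.

Choose continuous functions $\tau_a:\overline U\to[0,1]$ with compact supports in $U_a$ and $\max_a\tau_a=1$. Let $T$ be a common arrival time for the supports. For $s\in[0,1]$ and $a=a(j)$, let $g_j(s,\x)$ be the vector from agent $j-1$ to agent $j$ in $\p^a(sT\tau_a(\x);\x)$. Off the support of $\tau_a$, this configuration is understood to be $\x$.

Let $\theta$ be a unit vector along the shortest axis, and let $\Pi$ be the projection onto $\theta^\perp$. Define
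\[
G(s,\x)=\big(\Phi_j(\x)-h,\ \Pi g_j(s,\x)\big)_{j=2}^N,
\]
and let $V\subset[0,1]\times U$ be the set where all $\theta^Tg_j>0$. A zero of $G$ in $\overline V$ has $\x\in U$. It also has $\theta^Tg_j\neq0$, since otherwise two agents would coincide. Hence it lies in $V$.

At $s=0$, the only such zero is $x_j=(j-1)h\theta$. Near it, $G$ has the form $g_j\mapsto(\|g_j\|-h,\Pi g_j)$ and is a local diffeomorphism. Therefore there is a zero $(1,\x)\in V$. Choose $a$ with $\tau_a(\x)=1$. In $\p^a(T;\x)$, some $\nu+1$ agents lie in $\Omega$ on a line parallel to $\theta$. They span at least $\nu d_0>W$, a contradiction.

2) Center $\Omega$ at the origin. For a unit vector $\theta$, put an interval of length $d_0$ around each projection $\theta^Tp_i$. Let $\Delta_{ij}(\theta)$ be the signed length of the uncovered part of the interval from $\theta^Tp_j$ to $\theta^Tp_i$. It is Lipschitz in $\p$, and
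\[
\Delta_{ij}=\Delta_{i1}-\Delta_{j1},\qquad |\Delta_{ij}|\leq\max\{0,d_{ij}-d_0\}.
\]
Define $v_i=-\int\Delta_{i1}(\theta)\,\theta\,d\theta$, with the uniform probability measure on the sphere. Then
\begin{equation}
\label{eq:contract}
\begin{split}
n_{ij}^T(v_i-v_j)&=-\int|\Delta_{ij}(\theta)|\,|\theta^Tn_{ij}|\,d\theta\\
&\in[-\max\{0,d_{ij}-d_0\},\,0].
\end{split}
\end{equation}

Let $\varrho(\p)$ be the radius of the smallest ball containing the agents. By minimax duality, $\varrho^2$ is the maximum of $\frac12\sum_{i,j}\mu_i\mu_jd_{ij}^2$ over probability vectors $\mu$. It is therefore monotone in the distances. For $\tau>0$, let $o(\p)$ minimize $\tau\ln\sum_i\exp(\|p_i-o\|^2/\tau)$. This function of $o$ is strongly convex, so $o(\p)$ is smooth. It commutes with translations, and $\|p_i-o(\p)\|^2\leq\varrho^2+\tau\ln N$. Set
\[
\tilde u_i=v_i-\frac{\partial o}{\partial\p}\vv-o(\p),\qquad u_i=\kappa\tilde u_i,\qquad\kappa=\frac{c}{1+|\tilde{\mathbf u}|}.
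\]
By \eqref{eq:contract}, no distance increases or falls below $d_0$, so the team remains admissible. Also, $\dot o=-\kappa o$. Trajectories from a compact set thus stay bounded, $\kappa$ is bounded below on them, and $o\to0$ uniformly.

Suppose that all the rates in \eqref{eq:contract} vanish. Then consecutive projections differ by at most $d_0$ in every direction. As in \cite{goodman}, the largest projection exceeds their mean by at most $(N-1)d_0/2$, so $\varrho\leq(N-1)d_0/2$.

Fix $\varrho_1$ with $(N-1)d_0/2<\varrho_1<W/2$. By compactness, $\sum_{i,j}d_{ij}$ decreases at a uniform rate while $\varrho\geq\varrho_1$. Hence $\varrho<\varrho_1$ after a common finite time, and this persists by monotonicity. Choosing $\tau$ with $\varrho_1^2+\tau\ln N<W^2/4$ completes the proof.
\end{proof}

A ball of diameter $\sqrt l\,\lceil N^{1/l}\rceil d_0$ holds a connected cubic arrangement of $N$ agents. Without obstacles, Corollary~\ref{cor:main} shows that this target is always reachable, while Theorem~\ref{thm:cont} shows that the number of regular laws needed grows at least like $N^{1-1/l}$. This does not contradict the conditional guarantee in \cite{cheng}. It shows that, for $W<(N-1)d_0$, no choice of CLF and CBFs gives a locally Lipschitz closed loop with uniform arrival on compact sets from all admissible configurations.

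\section{Conclusion}
\label{sec:conclusion}
We showed that a connected team of single integrators can be rearranged arbitrarily within a constant multiple of $d_0$ of a connected set containing its start and goal skeletons. This holds for every team size and every $d_c>d_0$. We also gave a distributed controller under Assumptions~\ref{as:geom} and~\ref{as:info}, and found the threshold target width for regular feedback without obstacles.

The results are theoretical. The constants $C$ and $C_1$ are very large, and we have not simulated the controller. The best value of $C$, efficient local maneuvers, and a bounded-memory controller for overlapping start and goal configurations remain open.

\appendices
\section{Construction of the Velocity Field}
\label{app:velocity}
Fix $\rho>0$, and call a pair \emph{short} if $d_{ij}<\rho$. The \emph{rate} of a pair under a velocity $\vv$ is $n_{ij}^T(v_i-v_j)$.

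\begin{lemma}
\label{lem:velocity}
Let $\x$ have distinct positions, and let $w$ be an agent. Let $T,T'$ be MSTs that are equal or differ by one exchange. There is a velocity with $|\vv|<5$ such that:
\begin{enumerate}
\item all short pairs have nonnegative rate, and those containing $w$ have rate at least $1$;
\item the edges of $T\cup T'$ that are not short have nonpositive rate.
\end{enumerate}
If $T=T'$, we can take $|\vv|\leq1$.
\end{lemma}
\begin{proof}
Call the components of the short pairs \emph{clusters}. By T1, the remaining edges of $T$ form a tree on the clusters. A velocity given on one cluster can be \emph{extended along $T$} as follows. Root the tree at that cluster. Translate each other cluster with the velocity of the parent end of its parent edge. The extension does not increase the norm. It gives rate zero to the tree edges between clusters and to all pairs inside the other clusters.

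On the cluster of $w$, put $v_w^0=0$ and $v_i^0=n_{iw}$. These are subgradients of the convex function $\|\cdot-x_w\|$, so all rates in the cluster are nonnegative. Those involving $w$ equal $1$. Extend $\vv^0$ along $T$. This proves the lemma unless $T'$ has an edge $f_1\notin T$ that is not short. In that case, the rate of $f_1$ is at most $2$.

We construct $\mathbf z$ with $|\mathbf z|\leq2$, nonnegative rates on short pairs, nonpositive rates on the other edges of $T$, and rate less than $-1$ on $f_1$. Then $\vv=\vv^0+\tau\mathbf z$ has the required properties for some $\tau<2$.

The edge $f_1$ closes a cycle $f_1,\dots,f_n$ on the clusters. Orient this cycle, and let $a_j$ be the unit vector from the tail to the head of $f_j$.

\emph{Case 1: some $a_j$ makes an angle $\alpha\geq30^\circ$ with $a_1$.} Deleting $f_j$ splits $T$ into two parts. Put $g=(a_j-a_1)/\|a_j-a_1\|$. Give velocity $2g$ to the part containing the head of $f_1$ and the tail of $f_j$, and velocity $-2g$ to the other part. Both edges have rate $-4\sin(\alpha/2)\leq-4\sin15^\circ<-1$. All other relevant rates are zero.

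\emph{Case 2: all these angles are less than $30^\circ$.} The edge vectors cannot sum to zero. Hence the cycle enters some cluster at an agent $i$, through an edge $f_j$, and leaves it at a different agent $i'$. Put $z_i=-2a_j$. Move every other agent of this cluster directly away from the line through $f_j$ at speed $2/\sqrt3$, with velocity zero if it lies on that line. Pairs in the cluster that do not contain $i$ have nonnegative rate, because distance to a line is convex.

Consider a short pair containing $i$. It is shorter than $f_j$. By T3, the vector from $i$ to the other agent therefore makes an angle $\phi\geq60^\circ$ with $-a_j$. The rate of the pair is
\[
\tfrac{2}{\sqrt3}\sin\phi-2\cos\phi\geq0.
\]

Extend $\mathbf z$ along $T$. The head of $f_1$ receives $z_i$. Its tail receives $z_{i'}$, which is perpendicular to $a_j$. Its rate is therefore at most
\[
-2\cos30^\circ+\tfrac{2}{\sqrt3}\sin30^\circ=-\tfrac{2}{\sqrt3}<-1.\qedhere
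\]
\end{proof}

\section{Proof of Lemma~\ref{lem:lift}}
\label{app:lift}
We increase the separation of the ghosts in $n$ small steps. Put $\rho=\min\{2m,(m+b)/2\}$. Choose $n$ so large that $\delta=m/n$ satisfies
\begin{equation}
\label{eq:delta}
10k\delta<\min\{\rho-m,\ b-\rho,\ \rho^2/R\}.
\end{equation}
Put $\alpha=5k\delta/R$ and $\mu=1+2\alpha$. The bound on $R$ gives $\mu^n\leq\lambda$, $R>14km$, and $\alpha<1/2$. We work in the affine space in which the agents of $\mathcal F$ are fixed.

Say that $\x$ has \emph{level} $s$ if its positions are distinct, it is within $5ks\delta$ of $\Gamma$, and $d_{ij}>s\delta$ for all pairs containing a ghost. Let $\x$ have level $s<n$, and let $T$ be an MST of $\x$. Define $D_T(\x)$ as the set of $\y$ with $|\y-\x|<5k\delta$ and
\begin{align}
n_{ij}^T(y_i-y_j)&>\mu^{-1}\min\{d_{ij},m\},\label{eq:D1}\\
n_{ij}^T(y_i-y_j)&>(s+1)\delta,\label{eq:D2}\\
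\|y_i-y_j\|&<\mu\max\{d_{ij},b\}.\label{eq:D3}
\end{align}
Here \eqref{eq:D1} is imposed on pairs without a ghost, \eqref{eq:D2} on pairs with a ghost, and \eqref{eq:D3} on edges of $T$. The quantities $d_{ij}$ and $n_{ij}$ are evaluated at $\x$. The set $D_T(\x)$ is open and convex. Its points have level $s+1$ and, by T1, are $\mu$-distortions of $\x$.

\emph{Sets of adjacent trees intersect.} Let $T,T'$ be equal or differ by one exchange. Let $\vv$ be the sum over all ghosts of the velocities in Lemma~\ref{lem:velocity}, so that $|\vv|<5k$. Let $\chi:\mathbb{R}^l\to[0,1]$ be $1/R$-Lipschitz, equal to $1$ on $\ball(o,R)$, and equal to $0$ outside $\ball(o,2R)$. Put $y_i=x_i+\delta\chi(x_i)v_i$. Then
\begin{equation}
\label{eq:step}
y_i-y_j=x_i-x_j+\delta\chi(x_i)(v_i-v_j)+E_{ij},
\end{equation}
where $\|E_{ij}\|<\alpha d_{ij}$. We check that $\y\in D_T(\x)\cap D_{T'}(\x)$.
\begin{itemize}
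\item A pair that is not short has $n_{ij}^T(y_i-y_j)\geq\rho-10k\delta>m$. This gives \eqref{eq:D1} or \eqref{eq:D2}.
\item A short pair has $n_{ij}^T(y_i-y_j)\geq(1-\alpha)d_{ij}>d_{ij}/\mu$. This gives \eqref{eq:D1}.
\item A short pair containing a ghost lies within $R/2+5km+2m<R$ of $o$. There $\chi=1$ and $E_{ij}=0$, so $n_{ij}^T(y_i-y_j)\geq d_{ij}+\delta$. This gives \eqref{eq:D2}.
\item A short tree edge has new length less than $\rho+10k\delta<b$. Any other edge of $T\cup T'$ has nonpositive rate. By \eqref{eq:delta} and \eqref{eq:step}, its new length is less than
\[
\sqrt{d_{ij}^2+(10k\delta)^2}+\alpha d_{ij}\leq(1+2\alpha)d_{ij}.
\]
This gives \eqref{eq:D3}.
\end{itemize}

\emph{Part 1.} Let $D(\x)$ be the union of the sets $D_T(\x)$ over all MSTs of $\x$. By the preceding step and T2, it is nonempty and connected. Choose one point in each $D_T(\x)$. The defining inequalities are strict and continuous in $\x$, so this point also satisfies them at every nearby $\x'$. By T4, $D(\x')$ therefore meets $D(\x)$.

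Let $\Gamma_s$ be a path of level $s$ with the given endpoints, starting with $\Gamma_0=\Gamma$. The union of $D(\x)$ over $\x\in\Gamma_s$ is open and connected. It contains both endpoints, since a solid $\x$ belongs to $D(\x)$. Hence it contains a path $\Gamma_{s+1}$ between them. The path $\Gamma_n$ has the required properties.

\emph{Part 2.} At each of the $n$ steps, choose an MST by a fixed rule, take $T'=T$, and move in a straight line to the point $\y$ constructed above. Since $|\vv|\leq1$, each step has length at most $\delta$. Both ends of the step satisfy \eqref{eq:D1}, \eqref{eq:D3}, and $n_{ij}^T(y_i-y_j)>0$ for all pairs. By convexity, the whole step does too. The last configuration has level $n$ and is therefore solid. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:hop}}
\label{app:hop}
Put $\eta=(1-1/\lambda)d_0/8$. Every point of the segment $qq'$ is at distance less than $b$ from an occupied site. Perturb the segment by less than $\eta$, keeping its endpoints, so that it avoids the occupied sites and retains this property. Define a path $\Gamma$ for the agents of $Q$ as follows. Reverse the construction of $I(q)$, move the ghost $w$ along the perturbed segment, and carry out the construction of $I(q')$.

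The first and last parts consist of $\lambda$-distortions for the smaller teams used to define $I(q)$ and $I(q')$. They are also $\lambda$-distortions for $Q$. Indeed, any additional pair either rests, or is at least $L$ apart and changes its distance by at most $m\leq(\lambda-1)L$. Thus every pair satisfies $\beta_{ij}(\y)\leq\lambda\max\{d_{ij}(\x),b\}$, and we can apply this along a bottleneck path.

Apply Lemma~\ref{lem:lift}(1) with $o=q$ and $R=2L$. On the resulting path, all distances are at least $m/\lambda^2=\lambda d_0$. The connections in statement 2 use pairs at distance at most $\lambda^2b=d_c/\lambda$. The displacements in statement 3 are at most $6m+\eta<6.23d_0$. Hence every distance bound in statements 1--3 holds with slack $8\eta$.

It remains to find such a motion by a bounded computation. Fix a cubic grid of spacing $\eta$, which comes within $\eta$ of every point. Sample the path finely and round the positions of the agents that are not held at rest, keeping the two endpoints. We obtain a sequence from $I(q)$ to $I(q')$ whose steps are shorter than $3\eta$ and whose members satisfy statements 1--3 with slack $6\eta$. Conversely, the polygonal path through any such sequence satisfies statements 1--3.

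The size of $Q$ and the number of grid points in $\ball(q,5L)$ are bounded in terms of $\epsilon$ and $d_c/d_0$. Breadth-first search therefore finds such a sequence, without repetitions, among boundedly many configurations. \hfill$\blacksquare$

\end{document}
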